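# Online Learning in MDPs with Adversarially Corrupted States: A Dimension-Free Penalty in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that must learn an unknown Markov Decision Process (MDP) from a single trajectory when it cannot trust its own position. At each step, with probability $\epsilon$, an adaptive adversary replaces the reward and the state that the agent sees. The true state is never revealed, so almost all the data filed under a rarely visited state may be forged. We show that the cost of corruption nevertheless does not grow with the size of the MDP. For $S$ states, $A$ actions, bias span at most $D$ and reward noise $\sigma$, we give a polynomial time algorithm with regret
$$O(\epsilon(D+\sigma)T)+\tilde O\big((D+\sigma)S^{5/2}A^{3/2}\sqrt T\big).$$
It does not know $\epsilon$, and the number of statistics it stores does not depend on $T$. The first term is optimal up to a constant, and its $\epsilon DT$ part is unavoidable even when the MDP is known. The same penalty is achievable with function approximation, including in low-rank MDPs. Finally, we show that no such guarantee is possible if the adversary learns the random corruption times in advance.

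## 1 Introduction

The central result of algorithmic robust statistics is that contaminating an $\epsilon$ fraction of the data need not cause an error that grows polynomially with the dimension (Lai et al., 2016; Diakonikolas et al., 2019). The manuscript *Online Learning under Adversarial Corruptions* (Anonymous) asks for analogous guarantees in online learning. Its most general setting is an average-reward MDP whose observed rewards and transitions are corrupted with probability $\epsilon$. The goal is $\sqrt T$ regret plus a penalty proportional to $\epsilon T$ that does not depend on the numbers of states and actions.

If the agent always knows which state it is in, each row of the transition matrix is seen through its own $\epsilon$-contamination and can be estimated separately. Recent work on corrupted next states makes this assumption (Maity & Mitra, 2026). Along a trajectory, however, the next state of one step is the current state of the following step. A false report makes the agent file the following transition under the wrong row, and the adversary can direct all its false reports at the rows that matter.

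General corruption-robust algorithms pay a factor polynomial in $S$ and $A$ for each corruption (Lykouris et al., 2021; Wei et al., 2022). At a fixed $\epsilon$, their guarantees are therefore vacuous for large MDPs. In this work we remove the dependence on the size of the MDP from the penalty. Appendix A discusses earlier work in more detail.

**The model.** For a pair $x=(s,a)\in\mathcal S\times\mathcal A$, let $p_x$ be the law of the next state and $r(x)\in[0,1]$ the mean reward. Rewards are either Gaussian with known variance $\sigma^2$, or supported in $[0,1]$, in which case we set $\sigma=0$. We write $ph$ for the mean of a function $h$ under a distribution $p$.

We assume that, for a known $D\ge1$, there are $\rho^*\in[0,1]$ and $h^*:\mathcal S\to[0,D]$ with
$$\rho^*+h^*(s)=\max_a\,[\,r(s,a)+p_{s,a}h^*\,]\qquad\text{for all }s.\tag{1}$$
Every finite weakly communicating MDP satisfies (1) for some $D$. In a communicating MDP, any upper bound on the diameter will do (Bartlett & Tewari, 2009).

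At step $t=0,1,\dots,T$ the true state is $s_t$. The agent sees a report $o_t$ and plays $a_t$. Initially $o_0=s_0$ and $a_0$ is arbitrary. Let $\mathcal F_t$ be the entire history, hidden parts included, up to the choice of $a_t$. The MDP then draws a reward and a next state for $(s_t,a_t)$. A corruption indicator $c_{t+1}\in\{0,1\}$ is also drawn, subject only to
$$\Pr(c_{t+1}=1\mid\mathcal F_t)\le\epsilon.\tag{2}$$

- If $c_{t+1}=0$, the reward is reported correctly, and $o_{t+1}=s_{t+1}$ is the state drawn.
- If $c_{t+1}=1$, the adversary chooses the reported reward (any real number) and the report $o_{t+1}$. It may also change $s_{t+1}$.

We set $c_0=0$. The adversary knows the MDP, the history and the agent's internal state, but not future random draws. Huber contamination is the case of independent coins $c_t$. Condition (2) also lets the coin depend on the outcome being replaced. The pseudo-regret is
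$$\mathsf{Reg}=T\rho^*-\mathbb E\sum_{t=1}^T r(s_t,a_t).$$
By (1), no policy earns more than $T\rho^*+D$ in expectation in the uncorrupted, fully observed MDP.

**Overview of results.** Our main result is for finite MDPs.

**Theorem 1 (Informal Theorem).** *A polynomial time algorithm that does not know $\epsilon$ achieves pseudo-regret $O(\epsilon(D+\sigma)T)+\tilde O((D+\sigma)S^{5/2}A^{3/2}\sqrt T)$.*

The algorithm keeps counters rather than past observations. For MDPs, this also addresses the question about space usage raised by Anonymous. Next we show that the size of the state space can be removed from the bound altogether.

**Theorem 2 (Informal Theorem).** *Suppose that the MDP has rewards in $[0,1]$, has a transition matrix of rank $d$, and lies in a known finite class $\mathcal M$. Then pseudo-regret $O(\epsilon DT)+\mathrm{poly}(d,A,D,\log(|\mathcal M|T))\,T^{6/7}$ is achievable.*

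Finally, we show that the penalty is optimal and that condition (2) is needed.

**Theorem 3 (Informal Theorem).** *Every algorithm has worst-case penalty $\Omega(\min\{1,\epsilon(D+\sigma)\}T)$. If the adversary sees independent corruption coins in advance, no algorithm achieves $O(\epsilon DT)+\mathrm{poly}(S,A,D)\,T^{1-c}$ for any constant $c>0$.*

In particular, the penalty $O(\sigma\epsilon T)$ stated in Theorem 3 of Anonymous cannot hold with an absolute constant. A term $\epsilon DT$ must be added, and Theorem 1 shows that this is the only addition the penalty needs.

**Techniques.** Call $x_t=(o_t,a_t)$ the *label* of step $t$, and call the previous label its *context*. We combine two estimates that are reliable in different senses.

The usual one-step estimate of $p_x$ may be completely wrong for a given label. It is, however, accurate on average over the labels that the agent actually plays.

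A two-step estimate conditions on both the context and the label. The context is fixed before the next coin is tossed. So within *every* context, even a forged one, only about an $\epsilon$ fraction of the next reports are false.

Our exploration bonus is $D$ times the distance between the two estimates. The second fact makes this bonus optimistic up to $O(\epsilon D)$ per step. The two facts together bound the total bonus by $O(\epsilon DT)$ plus lower order terms. The algorithm never has to decide which reports are genuine.

Actions must also be randomized, so that false reports cannot be aimed at a single action. We probe each action at a rate proportional to its number of past plays. The cost of probing is then about half of the regret itself and can be absorbed, which preserves the $\sqrt T$ rate.

## 2 Finite MDPs

**Per-state estimates can be arbitrarily bad.** Consider a root state with $A$ actions. Action $i$ leads to leaf $i$, which returns to the root, and only leaf 1 pays a reward. Suppose that the agent explores uniformly and the adversary reports leaf 1 whenever it can. Then at most a $1/(\epsilon A)$ fraction of the reported visits to leaf 1 are genuine. For large $A$, this is far beyond the breakdown point of any robust estimator.

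In this example it is enough to condition on the previous label. In a deep MDP that label may also be forged, and the bonus below accounts for this.

**Preliminaries.** The agent clips the reward reported at step $t$ to $[0,1]$ and draws a bit $z_t$ with that mean. Call $y_t=(z_t,o_{t+1})$ the *outcome* of step $t$. Let $q_x$ be the law of the uncorrupted outcome of a pair $x$.

Put $L=9(1+\sigma)$ and $\Lambda=D+L$. There is a known $L$-Lipschitz function $\psi:[0,1]\to[0,1]$ with
$$r(x)=\psi\big(q_x(z=1)\big).$$
For bounded rewards, $\psi$ is the identity. For Gaussian rewards, let $Z$ be standard normal. On $[0,1]$, the map $\mu\mapsto\mathbb E\,\mathrm{clip}(\mu+\sigma Z)$ has derivative
$$\Pr(0\le\mu+\sigma Z\le1)\ge\Pr(0\le\sigma Z\le\tfrac12)\ge1/L.$$
We take $\psi$ to be its inverse, extended by constants.

Let $\mathcal H_t$ be the entire history just before the agent draws $a_t$, so that $\mathcal F_{t-1}\subset\mathcal H_t\subset\mathcal F_t$. Write $\mathrm{TV}$ for total variation distance. Since $c_t=0$ implies $x_t=(s_t,a_t)$, condition (2) gives
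$$\mathrm{TV}\big(\mathrm{Law}(y_t\mid\mathcal F_t),\,q_{x_t}\big)\le c_t+\epsilon.\tag{3}$$

We use one concentration inequality. If $X_1,\dots,X_n\in[-1,1]$ are adapted to a filtration, then with probability at least $1-e^{-\iota}$,
$$\sum_jX_j\le\sum_j\mathbb E[X_j+X_j^2\mid\text{past}]+\iota.\tag{4}$$
It follows from $e^u\le1+u+u^2$ for $u\le1$, by applying Markov's inequality to the resulting supermartingale.

**The algorithm.** Set
$$\ell=1+\lfloor\log_2T\rfloor,\qquad \iota=2S+4\ln(2SAT),\qquad\eta=S\sqrt{A\iota\ell/T},\qquad\kappa=3S\iota/\eta.$$
We assume $\eta\le1$, since otherwise the bound we will prove is trivial. In particular $T\ge A$.

*Probes and phases.* Let $n_t(x)=1+|\{1\le\tau<t:x_\tau=x\}|$, and define
$$\alpha_t(x)=\frac{2^{\lfloor\log_2n_t(x)\rfloor}}{2T},\qquad\beta_t(x)=\min\Big\{1,\frac{2\eta}{\alpha_t(x)}\Big\}.$$
The number $\alpha_t(x)$ is the probe rate of $x$, and $\sum_a\alpha_t(o,a)\le1$ for every $o$. A *phase* is a maximal interval of steps on which the function $\alpha_t$ is constant. There are at most $SA\ell$ phases.

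*Blocks.* The context of step $t$ is $e_t=x_{t-1}$. Within each phase, the steps with context $e$ are cut into consecutive *blocks* of sizes $1,2,4,\dots$, the last of which may be incomplete. A block is indexed by its phase, context and position. There are at most $K=(SA\ell)^2$ such indices.

*Estimates.* For each context $e$, take its latest completed block in the current phase, and define:

- $m_e$, the size of the block;
- $\hat p_e$, the empirical law of $o_t$ over the block;
- $\hat q_{e,x}$, the empirical law of $y_t$ over the probes in the block that have $x_t=x$;
- $\hat p_{e,x}$, the state marginal of $\hat q_{e,x}$.

The empirical law of an empty sample is uniform. If $e$ has no completed block, we set $m_e=1$. Thus $\hat p_x$ and $\hat p_{e,x}$ are the one-step and two-step estimates of $p_x$.

*Optimistic model.* Define
$$R(e,x)=\psi\big(\hat q_{e,x}(z=1)\big)+D\cdot\mathrm{TV}(\hat p_{e,x},\hat p_x)+\Lambda\beta(x)+\frac{\Lambda\kappa}{m_e}.\tag{5}$$
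Let $\Pi_o$ be the set of distributions $\pi$ on actions with $\pi(a)\ge\alpha(o,a)$ for all $a$. For a function $W$ on labels, let
$$(\mathcal TW)(e)=\sum_o\hat p_e(o)\max_{\pi\in\Pi_o}\sum_a\pi(a)\big[R(e,(o,a))+W(o,a)\big].\tag{6}$$

> **Input:** $\mathcal S,\mathcal A,D,\sigma,T$. For $t=1,\dots,T$:
>
> 1. If $t$ starts a phase, or step $t-1$ completed a block, recompute the estimates and compute $(\hat\rho,W)$ by Lemma 1. Call $t$ an *update step*.
> 2. Make one random draw. For each $a$, with probability $\alpha_t(o_t,a)$, play $a$ and mark the step as a *probe* of $a$.
> 3. With the remaining probability, play an action maximizing $R(e_t,(o_t,a))+W(o_t,a)$.

Figure 1: Optimism from the disagreement between one-step and two-step estimates.

The action distribution in Figure 1 attains the maximum in (6). We have the following guarantee.

**Theorem 4.** *Against every adversary satisfying (2), the algorithm in Figure 1 has*
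$$\mathsf{Reg}\le71\,\epsilon\Lambda T+O\big(\Lambda S^2A^{3/2}\ell^{3/2}\sqrt{\iota T}\big).$$
*It stores $O(S^3A^2)$ numbers and uses $\mathrm{poly}(S,A,D,T)$ arithmetic operations and evaluations of $\psi$.*

The proof uses four lemmas. The first handles planning.

**Lemma 1.** *In polynomial time one can find $\hat\rho\in[0,1]$ and a $[0,D]$-valued function $W$ with the following properties.*

1. *$\mathcal TW\ge W+\hat\rho-1/T$.*
2. *If $\rho\le1$ and some $[0,D]$-valued $W^\circ$ satisfies $\mathcal TW^\circ\ge W^\circ+\rho$, then $\hat\rho\ge\rho-1/T$.*

*Proof.* For each $\rho\in\{0,1/T,\dots,1\}$, start from $W\equiv D$. While some $e$ has $(\mathcal TW)(e)-\rho<W(e)-1/T$, replace $W(e)$ by $(\mathcal TW)(e)-\rho$. Abort if this value is negative. Each run makes at most $SADT+1$ replacements.

If $W^\circ$ is as in the statement for this $\rho$, then monotonicity of $\mathcal T$ keeps $W\ge W^\circ$, so the run does not abort. The run with $\rho=0$ does not abort, because $R\ge0$. Return the largest $\rho$ whose run does not abort, together with its final $W$. □

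The next lemma is the place where (2) is essential. Call the estimates *certified* if for every context $e$ there is a function $\varphi_e:\mathcal S\to[0,\infty)$ such that
$$\mathrm{TV}(\hat q_{e,(o,a)},q_{o,a})\le\varphi_e(o)+\beta(o,a)\quad\text{for all }o,a,\tag{7}$$
$$\sum_o\hat p_e(o)\varphi_e(o)\le3\epsilon+\kappa/m_e.\tag{8}$$
This definition does not require $\hat p_e$ to be close to $p_e$.

**Lemma 2.** *With probability at least $1-1/T$, the estimates are certified at all steps.*

*Proof.* Fix an interval of steps, a context $e$, a label $x=(o,a)$ and a set $Y$ of outcomes. Let $b_t$ indicate that step $t$ is a probe of $a$, and let $\lambda_t=\min\{1,\eta/\alpha_t(x)\}$. Apply (4) over the interval to each of the sequences
$$\mathbb 1\{e_t=e\}\,c_t,$$
$$\lambda_t\,\mathbb 1\{e_t=e,\ o_t=o\}\,b_t\,\big(\mathbb 1\{y_t\in Y\}-q_x(Y)\big),$$
$$\lambda_t\,\mathbb 1\{e_t=e,\ o_t=o\}\,\big(\alpha_t(x)-b_t\big).$$
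For the first sequence we condition on $\mathcal F_{t-1}$, and for the other two on $\mathcal H_t$. There are at most $3T^2(SA)^24^S\le e^\iota/T$ applications. So with probability at least $1-1/T$ they all succeed, which we now assume.

If $e$ has no completed block, take $\varphi_e\equiv1$ and use $\kappa\ge1$. Otherwise its block consists of all steps with context $e$ in some interval on which the probe rates are constant. Let $N_o$ be the number of these steps with $o_t=o$, and let $F_o$ be the sum of $c_t$ over those $N_o$ steps. The first sequence and (2) give
$$\sum_oF_o\le2\epsilon m_e+\iota.$$
Set $\varphi_e(o)=1$ if $N_o=0$, and otherwise set
$$\varphi_e(o)=\frac{F_o}{N_o}+\epsilon+\frac{2\iota}{\eta N_o}.$$
Since $\hat p_e(o)=N_o/m_e$, this satisfies (8).

It remains to check (7) when $N_o>0$ and $\beta(x)<1$. Write $\alpha=\alpha(x)$, so that $\lambda_t=\lambda=\eta/\alpha$ on the block. Let $j$ be the number of probes in the block with label $x$, and let $u=\mathrm{TV}(\hat q_{e,x},q_x)$.

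The indicator $c_t$ is determined before the probe is drawn. By (3), on each of the $N_o$ steps the second sequence therefore has conditional mean at most $\lambda\alpha(c_t+\epsilon)$. The third sequence has conditional mean zero. Both have conditional second moment at most $\lambda^2\alpha$. Choosing $Y$ to attain the distance $u$, we get
$$\lambda ju\le\eta(F_o+\epsilon N_o)+\lambda\eta N_o+\iota,\qquad\lambda(\alpha N_o-j)\le\lambda\eta N_o+\iota.$$
Since $0\le u\le1$, we have $\alpha N_ou\le ju+(\alpha N_o-j)_+$. Multiplying by $\lambda$ gives
$$\eta N_ou\le\eta(F_o+\epsilon N_o)+2\lambda\eta N_o+2\iota.$$
Dividing by $\eta N_o$ gives (7), because $2\lambda=\beta(x)$. □

We next prove optimism. Define the gaps
$$\Delta(s,a)=\rho^*+h^*(s)-r(s,a)-p_{s,a}h^*\in[0,\Lambda],$$
and let $\omega=\sum_x\alpha(x)\Delta(x)$. This quantity bounds the per-step cost of probing.

**Lemma 3.** *If the estimates are certified, then $\hat\rho\ge\rho^*-\omega-3\epsilon\Lambda-1/T$.*

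*Proof.* We apply Lemma 1 to $W^\circ(e)=\hat p_eh^*$. This function values a context by the reports that actually followed it, whether or not the context was genuine. For $x=(o,a)$,
$$D\cdot\mathrm{TV}(\hat p_{e,x},\hat p_x)+W^\circ(x)\ge\hat p_{e,x}h^*.$$
Using (5), the Lipschitz property of $\psi$, and then (7), we obtain
$$\begin{aligned}R(e,x)+W^\circ(x)&\ge r(x)+p_xh^*-\Lambda\,\mathrm{TV}(\hat q_{e,x},q_x)+\Lambda\beta(x)+\Lambda\kappa/m_e\\&\ge\rho^*+h^*(o)-\Delta(x)-\Lambda\varphi_e(o)+\Lambda\kappa/m_e.\end{aligned}$$
In (6), choose the $\pi\in\Pi_o$ that puts all its unforced mass on an action with gap zero. Its expected gap is at most $\omega$. Averaging over $o\sim\hat p_e$ and using (8) gives
$$\mathcal TW^\circ\ge W^\circ+\rho^*-\omega-3\epsilon\Lambda.\qquad\square$$

From now on, a subscript $t$ denotes the value in force at step $t$. Let $v_t(x)$ be the value of $\mathrm{TV}(\hat p_x,p_x)$ at that step. The last lemma controls the errors along the actual trajectory.

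**Lemma 4.** *With sums over $t=1,\dots,T$,*
$$\mathbb E\sum_tv_t(e_t)\le4\epsilon T+\sqrt{SKT}+K,\qquad\sum_t\frac1{m_{t,e_t}}\le2K,\qquad\sum_t\beta_t(x_t)\le4\eta SA\ell T.$$

*Proof.* For each block index $b$, let
$$Z_b=\sum_{t\in b}\big(\delta_{o_t}-\mathrm{Law}(o_t\mid\mathcal F_{t-1})\big)\in\mathbb R^S.$$
Whether $t\in b$ is determined by $\mathcal F_{t-1}$, so $\mathbb E\|Z_b\|_2^2\le\mathbb E|b|$. By Cauchy–Schwarz, $\mathbb E\sum_b\|Z_b\|_1\le\sqrt{SKT}$.

By (3), the estimate from a completed block $b$ of size $m$ and context $e$ satisfies
$$m\cdot\mathrm{TV}(\hat p_e,p_e)\le\tfrac12\|Z_b\|_1+\sum_{t\in b}(c_{t-1}+\epsilon).$$
This estimate is in force for at most $2m$ steps with context $e$. At most $K$ steps have a context with no completed block. Summing over blocks and using $\mathbb Ec_{t-1}\le\epsilon$ proves the first bound.

Each block contributes at most 2 to the second sum.

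For the third sum, fix $x$ and $0\le i<\ell$. At most $2^i$ steps have both $x_t=x$ and $\alpha_t(x)=2^i/(2T)$. Each of them contributes at most $4\eta T/2^i$. □

*Proof of Theorem 4.* Call step $t$ *regular* if it is not an update step and its estimates are certified. Whether $t$ is an update step is determined by $\mathcal F_{t-1}$. If it is not, then the estimates and the plan are also determined by $\mathcal F_{t-1}$, and hence so is regularity. There are at most $2K$ update steps. By Lemma 2, the expected number of irregular steps is at most $2K+1$.

*Step 1: a single regular step.* Define
$$G_t(x)=r(x)+W_t(x)+Dv_t(x)+2\Lambda\beta_t(x)\in[0,4\Lambda].$$
Consider a regular step with context $e$. By (5), (7) and the triangle inequality, every $x=(o,a)$ satisfies
$$R(e,x)+W_t(x)\le G_t(x)+\Lambda\varphi_e(o)+\Lambda\kappa/m_e.$$
Let $\pi_t(\cdot\mid o)$ be the agent's action distribution when the report is $o$. Lemma 1 and (8) give
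$$W_t(e)+\hat\rho_t-\frac1T\le\sum_{o,a}\hat p_e(o)\,\pi_t(a\mid o)\,G_t(o,a)+3\epsilon\Lambda+\frac{2\Lambda\kappa}{m_e}.$$
By (3), the law of $o_t$ given $\mathcal F_{t-1}$ is within $v_t(e)+c_{t-1}+\epsilon$ of $\hat p_e$. We change to this law and apply Lemma 3. The result is that $\mathbb E[\Xi_t\mid\mathcal F_{t-1}]\ge0$ on regular steps, where
$$\Xi_t=G_t(x_t)-W_t(x_{t-1})-\rho^*+\omega_t+4\Lambda\big(v_t(e_t)+c_{t-1}\big)+10\epsilon\Lambda+\frac{2\Lambda\kappa}{m_{t,e_t}}+\frac2T.$$

*Step 2: summing over time.* We always have $\Xi_t\ge-\Lambda$, so $\mathbb E\sum_t\Xi_t\ge-\Lambda(2K+1)$. Telescoping between update steps gives
$$\sum_t[W_t(x_t)-W_t(x_{t-1})]\le2KD,\qquad\sum_tv_t(x_t)\le\sum_tv_t(e_t)+2K.$$
Let $\bar R=\mathbb E\sum_t(\rho^*-r(x_t))$ and $\Gamma=\sqrt{SKT}+\eta SA\ell T+\kappa K$. Substituting the bounds of Lemma 4 yields
$$\bar R\le\mathbb E\sum_t\omega_t+34\epsilon\Lambda T+O(\Lambda\Gamma).\tag{9}$$

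*Step 3: the cost of probing.* Since $\alpha_t(x)\le n_T(x)/(2T)$,
$$\sum_t\omega_t\le\frac12\sum_xn_T(x)\Delta(x)\le\frac{SA\Lambda}2+\frac12\sum_t\Delta(x_t).$$
By (3), $p_{x_t}h^*\ge\mathbb E[h^*(o_{t+1})\mid\mathcal F_t]-D(c_t+\epsilon)$. Substituting this into the definition of $\Delta$ and telescoping gives
$$\mathbb E\sum_t\Delta(x_t)\le\bar R+D+2\epsilon DT.$$
So (9) becomes $\bar R\le\frac12\bar R+35\epsilon\Lambda T+O(\Lambda\Gamma)$.

Finally, $x_t=(s_t,a_t)$ unless $c_t=1$. Hence
$$\mathsf{Reg}\le\bar R+\epsilon T\le71\epsilon\Lambda T+O(\Lambda\Gamma).$$
Our choice of $\eta$ gives $\Gamma=O(S^2A^{3/2}\ell^{3/2}\sqrt{\iota T})$.

For each context, the algorithm stores counts of labels and outcomes for two blocks. This takes $O(S^3A^2)$ counters. It invokes Lemma 1 at most $2K$ times. □

## 3 Large State Spaces

We now allow $\mathcal S$ to be countable and take rewards in $[0,1]$. Let $\bar p(s)=\sup_xp_x(s)$, and assume that
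$$\sum_s\bar p(s)\le C$$
for a known $C$. This condition is known as pushforward coverability (Mhammedi et al., 2024).

It holds with $C=d$ when the transition matrix has rank $d$. Indeed, any finite set of rows contains at most $d$ rows that generate the others with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). The sum of these rows dominates the whole set.

The agent is given a finite class $\mathcal V$ of pairs $f=(h_f,\pi_f)$, with $h_f:\mathcal S\to[0,D]$ and $\pi_f:\mathcal S\to\mathcal A$. The class contains $f^*=(h^*,\pi^*)$, where $\pi^*$ attains the maximum in (1). Define the two-step gain
$$g_f(x)=\sum_sp_x(s)\big[r(s,\pi_f(s))+p_{s,\pi_f(s)}h_f-h_f(s)\big].\tag{10}$$
Note that $g_{f^*}\equiv\rho^*$. The agent is also given a finite class $\mathcal G$ of functions with values in $[-D,1+D]$ that contains every $g_f$.

For example, let $\mathcal M$ be a finite class of MDPs that satisfy (1), one of which is the true MDP. It provides such classes with $|\mathcal V|\le|\mathcal M|$ and $|\mathcal G|\le|\mathcal M|^2$.

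**The algorithm.** Set $B=3D$ and $J=\ln(2|\mathcal V||\mathcal G|T)$, and let
$$\gamma=\Big(\frac{C^4A^5J}T\Big)^{1/7},\qquad k=\lceil CA/\gamma\rceil,\qquad n=\lfloor T/k\rfloor.$$
We assume $\gamma\le1/2$, since otherwise the bound below is trivial. Then $k\le\gamma T$. In this section, let $\iota=4kJ$ and
$$\zeta=3B\sqrt{nA\iota/\gamma}+2AB\iota/\gamma.$$
Substitution gives $k^2\zeta=O(B\gamma T)$ and $nCA\le\gamma T$.

Each list of at most $k$ functions from $\mathcal G$ partitions the labels according to the first function in the list that attains the minimum. Let $\mathcal E$ be the family of all cells of these partitions. Then $|\mathcal E|\le k^2|\mathcal G|^k$. Define
$$U_t(f)=z_t+h_f(o_{t+1})-h_f(o_t),\qquad Y_t(f)=\frac A\gamma\,\mathbb 1\{t\text{ is a probe of }\pi_f(o_t)\}\,U_t(f).$$

> **Input:** $\mathcal V,\mathcal G,C,D,T$. Form consecutive epochs $I_1,\dots,I_k$ of $n$ steps each. For $j=1,\dots,k$:
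>
> 1. Choose $f_j\in\mathcal V$ and $\rho\le1$, with $\rho$ as large as possible, subject to
> $$\sum_{t\in I_i}\mathbb 1\{x_{t-1}\in E\}\,\big(\rho-Y_t(f_j)\big)\le\zeta\quad\text{for all }i<j\text{ and }E\in\mathcal E.$$
> 2. At each step of $I_j$, with probability $\gamma$ probe a uniformly random action. Otherwise play $\pi_{f_j}(o_t)$.
>
> Play arbitrarily on the leftover steps.

Figure 2: A robust algorithm with function approximation.

**Theorem 5.** *Against every adversary satisfying (2), the algorithm in Figure 2 has*
$$\mathsf{Reg}=O\big(\epsilon DT+D(C^4A^5J)^{1/7}T^{6/7}\big).$$

*Proof.* The quantity $\mathbb E[Y_t(f)\mid\mathcal H_t]$ lies in $[-D,1+D]$, an interval of length at most $B$. If $c_t=0$, then by (3) it is within $B\epsilon$ of the bracket in (10) at $s=s_t$. By (2) it follows that
$$\big|\mathbb E[Y_t(f)\mid\mathcal F_{t-1}]-g_f(s_{t-1},a_{t-1})\big|\le2B\epsilon.\tag{11}$$
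Replacing $(s_{t-1},a_{t-1})$ by $x_{t-1}$ adds at most $Bc_{t-1}$ to this bound.

*Concentration.* For each list $g_1,\dots,g_l\in\mathcal G$ with $2\le l\le k$, define
$$d(s)=\max_a\Big[\min_{j\ge2}g_j(s,a)-\min_{j\ge1}g_j(s,a)\Big]\in[0,B].$$
Consider all sequences of the forms $X_t=d(o_t)$ and $X_t=\mathbb 1\{x_{t-1}\in E\}Y_t(f)$, with $E\in\mathcal E$ and $f\in\mathcal V$. Each $X_t$ is $\mathcal F_{t+1}$-measurable, with $|X_t|\le AB/\gamma$ and $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le AB^2/\gamma$.

Apply (4) to $\pm\lambda X_t$, separately for even and odd $t$, with
$$\lambda=B^{-1}\min\big\{\gamma/A,\ \sqrt{\gamma\iota/(nA)}\big\}.$$
There are at most $8k^3|\mathcal V||\mathcal G|^k\le e^\iota/T$ applications. So with probability at least $1-1/T$, every such sequence satisfies
$$\Big|\sum_{t\in I_i}\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\Big|\le\zeta\quad\text{for all }i.\tag{12}$$
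We work on this event until the last paragraph of the proof.

*Optimism.* Put $\rho^-=\rho^*-2B\epsilon$. Since $g_{f^*}$ is constant, (11) gives $\mathbb E[Y_t(f^*)\mid\mathcal F_{t-1}]\ge\rho^-$ even when the context is forged. So $(f^*,\rho^-)$ passes every test in Figure 2. Lowering $\rho$ preserves feasibility. Hence each $(f_j,\rho^-)$ passes the tests of all epochs before $j$.

*All later hypotheses are accurate simultaneously.* Let $M_i=\min_{j\ge i}g_{f_j}$, so that $M_1\le\dots\le M_k$. Fix $i<k$, and let $E_{i+1},\dots,E_k\in\mathcal E$ be the partition defined by the list $g_{f_{i+1}},\dots,g_{f_k}$.

For each $j>i$, use the test that $f_j$ passed on the set $E_j$ in epoch $i$. Add these inequalities and apply (11) and (12). This gives
$$\sum_{t\in I_i}\big(\rho^--M_{i+1}(x_{t-1})\big)\le2k\zeta+B\sum_{t\in I_i}(c_{t-1}+2\epsilon).\tag{13}$$
Each corruption is charged only once, because the cells are disjoint.

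*Progress.* Let $d_i(s)=\max_a(M_{i+1}-M_i)(s,a)$. Then
$$g_{f_i}(x_{t-1})\ge M_{i+1}(x_{t-1})-d_i(o_{t-1}).$$
Telescoping shows that $\sum_{i<k}d_i(s)\le AB$ for every $s$. For each fixed function $d$ as above, (2) gives $\mathbb E[d(o_t)\mid\mathcal F_{t-1}]\le\sum_s\bar p(s)d(s)+B\epsilon$. Since (12) holds for all these functions at once, it applies to the $d_i$. Shifting the time index by one, we get
$$\sum_{i<k}\sum_{t\in I_i}d_i(o_{t-1})\le k(B+\zeta)+nCAB+B\epsilon T.\tag{14}$$

*Conclusion.* Combine (13) and (14). Charge $nB$ for the last epoch, and $B$ for the event that (12) fails. We obtain
$$\mathbb E\sum_i\sum_{t\in I_i}\big(\rho^*-g_{f_i}(x_{t-1})\big)=O(B(\epsilon+\gamma)T).$$
After the first step of epoch $i$, the hypothesis $f_i$ is determined by $\mathcal F_{t-1}$. The argument for (11) then gives
$$\mathbb E[U_t(f_i)\mid\mathcal F_{t-1}]\ge g_{f_i}(x_{t-1})-B(c_{t-1}+2\epsilon+\gamma).$$
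Moreover $\sum_{t\in I_i}U_t(f_i)\le D+\sum_{t\in I_i}z_t$, and $\mathbb Ez_t\le\mathbb E\,r(s_t,a_t)+\epsilon$. The epoch boundaries and leftover steps cost $O(kB)$. Hence $\mathsf{Reg}=O(B(\epsilon+\gamma)T)$. □

## 4 Lower Bounds

In this section the coins $c_t$ are independent Bernoulli$(\epsilon)$ variables, and the adversary changes only the reports. We first show that the penalty in Theorem 4 is optimal.

**Theorem 6.** *Let $0<\epsilon\le1/2$ and $D\ge1$.*

1. *There is a three-state communicating MDP satisfying (1) on which every agent, even one that knows the MDP, has $\mathsf{Reg}\ge\frac12\min\{1,\epsilon D\}T-D$.*
2. *With Gaussian rewards, every agent has $\mathsf{Reg}\ge\frac12\min\{1,\epsilon\sigma\}T$ on some one-state MDP.*

*Proof.* For the first part, take states $0,1,\bot$ and actions $0,1$. State $b\in\{0,1\}$ has mean reward 1. There, action $b$ leads to a uniform state in $\{0,1\}$, and the other action leads to $\bot$. State $\bot$ has mean reward 0. It moves to a uniform state in $\{0,1\}$ with probability $1/D$, and otherwise stays. Then (1) holds with $\rho^*=1$, $h^*(0)=h^*(1)=D$ and $h^*(\bot)=0$.

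Whenever it can, the adversary reports state $b$ as $1-b$. Conditional on the agent's view and on $s_t\ne\bot$, each action is then wrong with probability at least $\epsilon$. So $u_t=\Pr(s_t=\bot)$ satisfies
$$u_{t+1}\ge(1-1/D)u_t+\epsilon(1-u_t)\qquad(t\ge1).$$
Summing gives $\mathsf{Reg}=\sum_{t=1}^Tu_t\ge(\epsilon T-1)/(\epsilon+1/D)$, which implies the claim.

The second part is the standard two-point argument (cf. Kapoor et al., 2019). Let $\delta=\min\{1,\epsilon\sigma\}$. The laws $N(0,\sigma^2)$ and $N(\delta,\sigma^2)$ are within $\epsilon$ in total variation, so they have a common $\epsilon$-contamination. The two-armed instances with means $(0,\delta)$ and $(\delta,0)$ are therefore indistinguishable. One of them has regret at least $\delta T/2$. □

The recurrence for $u_t$ also holds if corruption instead moves the agent to $\bot$ and reports this truthfully. So the factor $D$ is needed whether transitions are corrupted in the dynamics or only in the observations.

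Next we show that random corruption times alone do not suffice for Theorem 4. They must also be unpredictable, as (2) requires.

**Theorem 7.** *Suppose the adversary sees all the coins in advance. For every $\epsilon\in(0,1/2]$ and integer $k\ge1$, there are arbitrarily large $S$ and $A$ with the following property. For every $T\le(SA)^{k/4}/8$, every agent has $\mathsf{Reg}\ge T/(2k+2)$ on some MDP of this size with $D=2$.*

*Proof.* The construction borrows the idea behind the sum-check protocol (Lund et al., 1992). Take an integer $m\ge k^2\epsilon^{-(k+1)}$ and a prime $Q\ge(k+1)m$. Fix disjoint sets $X_1,\dots,X_{k+1}\subset\mathbb F_Q$ of size $m$, and a point $\xi_1\in X_1$. Let $g$ be a uniformly random symmetric bivariate polynomial of degree less than $k$ in each variable. There are $N=Q^{k(k+1)/2}$ choices for $g$.

*The MDP.* It cycles through layers $1,\dots,k+1$. Layer 1 consists of the start state, which we call true. A state of layer $j\ge2$ is a triple $(\xi_{j-1},\xi_j,w)\in X_{j-1}\times X_j\times\mathbb F_Q$. It is *true* if $g(\xi_j,\xi_{j-1})=w$.

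An action is a univariate polynomial $a$ of degree less than $k$. Put $\tilde a=a$ in layer 1, and $\tilde a=a-a(\xi_{j-1})+w$ in later layers. A move in layer $j\le k$ is *correct* if $\tilde a=g(\xi_j,\cdot)$. This is possible exactly at true states.

Each move has a forbidden set $F\subset X_{j+1}$ of size $k$. For a correct move, $F$ is a fixed set that does not depend on $g$. For an incorrect move, $F$ contains the fewer than $k$ points of $X_{j+1}$ where $\tilde a$ and $g(\xi_j,\cdot)$ agree. The MDP draws $\xi_{j+1}$ uniformly from $X_{j+1}\setminus F$ and moves to $(\xi_j,\xi_{j+1},\tilde a(\xi_{j+1}))$. By the symmetry of $g$, the new state is true exactly when the move was correct.

True states of layer $k+1$ pay 1, and all other rewards are 0. Thus a cycle pays exactly when all its $k$ moves are correct. Equation (1) holds with $\rho^*=1/(k+1)$ and, in layer $j$, with $h^*=\mathbb 1\{\text{true}\}+(j-1)/(k+1)$. Also $SA\le Q^{k+3}$, so $N\ge(SA)^{k/4}$.

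*The adversary.* Let $\theta=1-(1-k/m)^k\le\epsilon^{k+1}$. When all $k+1$ coins of a cycle equal 1, the adversary attacks with probability $\theta/\epsilon^{k+1}$. In all other cases it reports the truth.

In an attack, it draws $k$ independent Bernoulli$(k/m)$ flags, conditioned on not all being zero. It then displays a simulated cycle with reward 0. In the simulation, $\xi_{j+1}$ is uniform on the forbidden set of the displayed move if flag $j$ is 1, and uniform on the rest of $X_{j+1}$ otherwise.

An unattacked cycle corresponds to all flags being zero, and it has exactly that probability, $1-\theta$. So the displayed points $\xi_{j+1}$ are independent and uniform on $X_{j+1}$, whatever $g$ is.

*The regret.* Consider a modified experiment in which every reported reward is 0. It agrees with the real experiment until the first cycle that pays, and in it the agent's view is independent of $g$.

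The actions of a cycle and the distinct points $\xi_1,\dots,\xi_k$ make all moves correct for at most one $g$, by interpolation. So a given cycle is unattacked and pays with probability at most $1/N$.

In an attacked cycle, the hidden points follow a fixed law for as long as the moves are correct. They can therefore be drawn in advance, independently of $g$ and of the agent's view. So a given cycle is attacked and pays with probability at most $1/N$ as well.

Hence some cycle pays with probability at most $2T/N\le1/4$. The total reward never exceeds $2T/(k+1)$, so its expectation is at most $T/(2k+2)$. □

To deduce the second claim of Theorem 3, first choose $k$ large compared with the degree of the proposed polynomial divided by $c$. Then choose $\epsilon$ small compared with $1/k$, and let $Q$ grow.

## 5 Conclusions

When corruptions strike unpredictably, false state reports cost $\Theta(\min\{1,\epsilon(D+\sigma)\})$ per step in the worst case. In finite MDPs this cost is reached with polynomially many steps and polynomial computation. It is enough to compare one-step and two-step statistics and to explore where they disagree.

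Several questions remain open. The coefficient of $\sqrt T$ in Theorem 4 is larger than in the uncorrupted case, and we do not know whether some increase is necessary. Both algorithms need an upper bound $D$ on the span. The algorithm of Section 3 is not computationally efficient, and we do not expect its exponent $6/7$ to be optimal.

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review.

P. Auer, T. Jaksch, and R. Ortner. Near-optimal regret bounds for reinforcement learning. *NeurIPS*, 2009.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

P. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

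F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *FOCS*, 2021.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high-dimensions without the computational intractability. *SIAM Journal on Computing*, 2019.

R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

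S. Kapoor, K. K. Patel, and P. Kar. Corruption-tolerant bandit learning. *Machine Learning*, 2019.

K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. *COLT*, 2021.

S. Maity and A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.

Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

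Y. Song, D. Rohatgi, A. Singh, and J. A. Bagnell. To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207, 2025.

C.-Y. Wei, C. Dann, and J. Zimmert. A model selection approach for corruption robust reinforcement learning. *ALT*, 2022.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

X. Zhang, Y. Chen, X. Zhu, and W. Sun. Robust policy gradient against strong data corruption. *ICML*, 2021.

## A Related Work

**Huber contamination.** Kapoor et al. (2019) and Chen et al. (2021) study contaminated rewards in bandits and contextual bandits. Chen & Rakhlin (2025) give a general complexity measure for decision making in which the whole observation of a round is contaminated. Maity & Mitra (2026) obtain a contamination term that does not depend on coverage, for Q-learning with corrupted rewards and next states. Their data come from a fixed exploratory policy, and every sample includes the true current state. The misfiling of transitions that we address does not occur in their model.

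**Corruption budgets.** Lykouris et al. (2021) and Wei et al. (2022) study episodic MDPs in which the adversary chooses when to corrupt. This adversary is stronger than ours, and the cost of a corrupted episode is polynomial in $S$ and $A$. Zhang et al. (2021) tolerate a constant fraction of corrupted episodes, with error of order $\sqrt\epsilon$ or $\epsilon^{1/4}$. Their bounds also depend on the number of actions and on the condition number of an exploratory reset distribution.

**Partial observability.** If the reports pass through a fixed memoryless channel with $\epsilon<1/2$, our model is an observable POMDP. In the episodic setting, such models can be learned from polynomially many samples without computational efficiency (Liu et al., 2022), or in quasi-polynomial time (Golowich et al., 2022). Song et al. (2025) study nearly correct sensors. Their reinforcement learning guarantee takes time exponential in a window length, and it multiplies the error of that window by a polynomial in the model size.

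These works compete with the best observation-based policy, and they rely on the channel being fixed. We compete with the fully observed optimum, up to the unavoidable penalty, against an adversary that can change its behavior at every step.

**Borrowed ideas.** Optimism with count doubling follows Auer et al. (2009). Planning under a span constraint follows Bartlett & Tewari (2009) and Fruit et al. (2018). Lykouris et al. (2018) use random subsampling to dilute corruptions. Section 3 draws on average Bellman error tests (Jiang et al., 2017) and coverability arguments (Xie et al., 2023; Mhammedi et al., 2024). It also uses the idea of testing on subsets defined by the hypotheses to avoid amplifying errors (Amortila et al., 2024). To our knowledge, the disagreement bonus (5) and the resulting guarantees for hidden, adversarially reported states are new.
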